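\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Clustering Linear Dynamical Systems at the Near-optimal Separation, without Mixing or Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of clustering sample paths generated by unknown Gaussian linear dynamical systems with $k$ hidden states and $p\le k$ outputs. Existing finite-sample guarantees rely on mixing, observability, observed inputs, or many paths per cluster. We show that statistical separation is enough. If distinct path laws are at Bhattacharyya distance at least $kp$ times a polylogarithmic factor, the clusters can be recovered exactly, in polynomial time that is nearly linear in the path length. The number and sizes of the clusters are arbitrary and unknown. Conditioning enters only through the logarithm of a bound on the spectrum of the path covariance. We also prove that, for long paths and unrestricted cluster sizes, every algorithm needs a separation of order $kp$.

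\begin{flushleft}
\textbf{MSC (2020):} 62H30 $\cdot$ 62M10 $\cdot$ 68Q32 $\cdot$ 93E12
\end{flushleft}
\end{abstract}

\section{Introduction}

Grouping time series by the mechanism that produced them is a basic task of unsupervised learning. It arises when patients are grouped by their recordings, or when a robot must recognize terrains from its own motion. The standard model for such a mechanism is a linear dynamical system. If the systems were known, likelihood ratios would assign each path correctly as soon as the path laws were far apart, and stability or observability would play no role. When the systems are unknown, the natural approaches meet 3 obstacles:
\begin{description}
\item[Obstacle 1] Fitting a system to each path is a non-convex problem, whose parameters may be ill-conditioned or unidentifiable.
\item[Obstacle 2] Empirical auto-covariances need not concentrate before the mixing time. That time may exceed the length of the path, or be infinite.
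\item[Obstacle 3] Methods for general Gaussian mixtures \citep{BDH} need more samples than dimensions. Here a whole path is one sample.
\end{description}
The literature reviewed in Section \ref{sec:prior} avoids these obstacles through structural assumptions. It leaves open whether linear dynamical systems can be clustered efficiently \emph{from statistical separation alone}, and how much separation this takes. We answer both questions, up to logarithmic factors, for the following class.

\begin{definition}[Linear dynamical system]
Let $1\le p\le k$, $T\ge6$ and $b\ge2$. Consider
\begin{equation}\label{lds}
h_{t+1}=\mathsf Ah_t+\mathsf Be_t,\qquad x_t=\mathsf Ch_t+\mathsf De_t,
\end{equation}
where $h_t\in\mathbb R^k$, $x_t\in\mathbb R^p$, the $e_t$ are i.i.d.\ $\mathcal N(0,I_{k+p})$, and $h_0$ is an independent centered Gaussian vector. Only the path $\mathbf x=(x_0,\ldots,x_{T-1})$ is observed. We denote by $\mathcal L(k,p,T,b)$ the set of covariance matrices $\Gamma$ of such paths that satisfy $b^{-1}I\preceq\Gamma\preceq bI$.
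\end{definition}
There is no other restriction on the four matrices or on the covariance of $h_0$. The condition $p\le k$ can always be met by adding unused states. The class contains the following models.
\begin{description}
\item[Example 1] Systems with Unit Roots.

Suppose the outputs carry independent standard measurement noise and their variances grow polynomially in $t$. Then $b=(pT)^{O(1)}$, although the process need not be stationary or mixing.
\item[Example 2] Systems with Inputs.

Observed i.i.d.\ Gaussian inputs are covered by appending them to $x_t$.
\item[Example 3] Weak and Slow Components.

Add to scalar white noise an independent $AR(1)$ process with coefficient $1-1/\tau$ and variance $1/\tau$, where $\sqrt T\ll\tau\ll T$. Every auto-covariance changes by at most $1/\tau$, far below its sampling error. Yet the Bhattacharyya distance from white noise has order $T/\tau$.
\end{description}

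\begin{definition}[Ground truth]
Let $\mathbf x_i\sim\mathcal N(0,\Gamma_i)$, $i=1,\ldots,N$, be independent, with $\Gamma_i\in\mathcal L(k,p,T,b)$. The ground truth is the partition of $\{1,\ldots,N\}$ in which $i$ and $j$ lie in the same cluster exactly when $\Gamma_i=\Gamma_j$.
\end{definition}
Our main result, Theorem \ref{thm:main}, recovers the ground truth with probability $1-\delta$ when distinct laws are at Bhattacharyya distance at least $Ckp\log^{13}(TbN/\delta)$. Theorem \ref{thm:lower} shows that the factor $kp$ cannot be improved. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

\subsection{Preliminary Results: Clustering under Structural Assumptions}\label{sec:prior}

\citet{CP} gave efficient algorithms for mixtures of fully observed, stable systems. They separate the clusters by stationary auto-covariances, and every path must be longer than the mixing time. \citet{BLMY} treated partially observed systems by tensor decomposition and obtained nearly Bayes-optimal clustering. They need observed random inputs, quantitative observability and controllability, a joint non-degeneracy condition on the components, and polynomially many paths from each component. \citet{RD} cluster input-output paths by their impulse responses. \citet{HHH} cluster by the eigenvalues of $\mathsf A$, which do not determine the law of a path.

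For stationary processes, \citet{KST} proposed clustering with estimated Kullback--Leibler and Chernoff disparities. \citet{KRMP} proved asymptotic consistency for stationary ergodic processes, and \citet{PRZ} did so with a dissimilarity that sums Frobenius distances between empirical covariance matrices of many sizes. These results do not say how long the paths must be.

Our guarantee holds for every $N\ge2$, so it includes two-sample testing from one path per system. It does not replace the results of \citet{CP} and \citet{BLMY} for very many short paths, where pooling allows a smaller separation.

Several of our ingredients are known. The exact Fourier relation with a transient term is from \citet{PSV}, and the removal of transients by local polynomials is from \citet{PSVB}. Inner products of independent covariance differences were used by \citet{LC} and \citet{CP}, and frequency-wise randomization by \citet{JP}. The search over dyadic partitions is that of \citet{CW}. What we add is a local approximation lemma with a bounded total number of exceptional \emph{directions} (Lemma \ref{lem:poly}), and a statistic that tolerates arbitrary behavior in those directions.

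\subsection{Statistical Setting: Clustering under Separation Alone}

\begin{definition}[Relative covariance dissimilarity]
For positive semidefinite matrices $\Gamma,\Gamma'$, let
$$
\rho(\Gamma,\Gamma'):=\big\|(\Gamma+\Gamma')^{-1/2}(\Gamma-\Gamma')(\Gamma+\Gamma')^{-1/2}\big\|_F,
$$
with inverses taken on the range. For positive definite matrices, the Bhattacharyya distance is $\beta(\Gamma,\Gamma'):=-\log\int\sqrt{\varphi\varphi'}$, where $\varphi,\varphi'$ are the corresponding centered Gaussian densities.
\end{definition}

\begin{remark}\label{rem:rho}
The matrix $E$ inside the norm is a self-adjoint contraction. Two facts follow.
\begin{enumerate}
\item If $u_i$ are its eigenvalues, then $\beta=-\frac14\sum_i\log(1-u_i^2)$. On $\mathcal L(k,p,T,b)$ we have $1-u_i^2\ge b^{-2}$, so by convexity
\begin{equation}\label{rhobeta}
\rho^2/4\le\beta\le\rho^2\log b.
\end{equation}
\item Restricting both quadratic forms to a subspace of codimension $r$ replaces $E$ by $PEP$, where $P$ is an orthogonal projection of corank at most $r$. Hence $\rho^2$ does not increase, and it decreases by at most $2r$.
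\end{enumerate}
\end{remark}

Next we construct an empirical counterpart. Given $\delta\in(0,1/2)$, put
$$
\Lambda=Tb/\delta,\qquad L=\log\Lambda,\qquad q=\lceil C_0L\rceil,\qquad \eta=\Lambda^{-2},
$$
where the absolute constant $C_0$ is fixed in Section \ref{sec:cons}. We use the following notation.
\begin{itemize}
\item Let $n=2S$ be the largest power of $2$ not exceeding $T/3$, and let $\omega_l=e^{i\pi(2l+1)/n}$ for $0\le l<S$. The Fourier transform of the $j$th segment of $\mathbf x$ is
$$
z^{(j)}_l=n^{-1/2}\sum_{t=0}^{n-1}\omega_l^{-t}x_{jn+t}.
$$
\item Let $w$ be the least power of $2$ with $w\ge2q+2$. A dyadic subinterval of $\{0,\ldots,S-1\}$ is a \emph{cell} if its length is $w$, and a \emph{band} if its length is at least $w$.
\item On each cell, the weights $a_l$ are proportional to $(-1)^m\binom{w-1}{m}$, where $m=l\bmod w$, and their squares sum to $1$. They annihilate all polynomials in $l$ of degree at most $2q$.
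\item An interval $I$ starting at $l_0$ has the coordinate $t_l=(2(l-l_0)+1)/|I|-1\in[-1,1]$. Let $\psi(t)$ be the vector of Chebyshev polynomials of degrees $0,\ldots,q$. The \emph{feature} of a cell $c$ in a band $I$ is
$$
\xi_c(z)=\sum_{l\in c}a_l\,\psi(t_l)\otimes z_l\in\mathbb C^d,\qquad d=p(q+1).
$$
\end{itemize}

\begin{definition}[Empirical dissimilarity]\label{def:emp}
Let $\mathbf x,\mathbf x'$ be two paths, and let $I$ be a band with cells $c=1,\ldots,J$. For $j=0,1,2$, set
$$
\Xi_j=J^{-1/2}\big[\xi_1(z^{(j)}),\ldots,\xi_J(z^{(j)}),\xi_1(z'^{(j)}),\ldots,\xi_J(z'^{(j)})\big].
$$
Let $M=\Xi_0\Xi_0^*+\eta I_d$ and $\sigma=\diag(I_J,-I_J)$. Let $Y$ be the matrix $\Xi_1^*M^{-1}\Xi_2$ with every singular value above $3$ lowered to $3$. Define
$$
D_c=(Y^*\sigma Y)_{c,c}-(Y^*\sigma Y)_{J+c,J+c},\qquad
Z_I=\frac{(\sum_cD_c)^2}{\eta+\sum_cD_c^2},
$$
and
$$
\widehat\rho(\mathbf x,\mathbf x'):=\max_{\mathcal P}\sum_{I\in\mathcal P}(Z_I-20),
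$$
where $\mathcal P$ ranges over the partitions of $\{0,\ldots,S-1\}$ into bands. If there is no band, set $\widehat\rho=0$.
\end{definition}
When no singular value is lowered, $\sum_cD_c=\tr(M^{-1}X_1M^{-1}X_2)$, where $X_j=\Xi_j\sigma\Xi_j^*$ is a difference of empirical covariance matrices. Thus one segment whitens the features, and the other two check whether they show the same difference. By the Cauchy--Schwarz inequality, $-20\le\widehat\rho\le T$.

\section{Rational Functions and Local Polynomial Approximation}

Let $\mathcal R_r$ be the closure of the set of matrix sequences $(R(\omega_l))_{0\le l<S}$, where $R$ is rational, has McMillan degree at most $r$, and has no pole at any $\omega_l$. We use the standard properties of this degree \citep{Kai}. It is subadditive under sums, products and concatenation. It is preserved by inversion, by M\"obius changes of variable, and by taking adjoints on the unit circle. A function that is finite at infinity has degree at most $r$ exactly when it equals $\mathsf D+\mathsf C(\omega-\mathsf A)^{-1}\mathsf B$ with $\mathsf A$ of size $r$.

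The rules for sums, products, concatenation, adjoints and pointwise inverses pass to $\mathcal R_r$ by continuity. Moreover, a rank-one matrix placed at a single index $l$, with zeros elsewhere, belongs to $\mathcal R_1$: multiply it by $u/(\omega-\omega_l+u)$ and let $u\to0$.

The first lemma writes a path as independent frequency components plus a transient of small dimension. The transforms $\hat e^{(j)}_l$ of the noise are i.i.d.\ standard circular complex Gaussian vectors, because all $\omega_l$ lie in the open upper half-plane.

\begin{lemma}\label{lem:dec}
Suppose that $(2b)^{-1}I\preceq\Gamma\preceq2bI$ and that no $\omega_l$ is an eigenvalue of $\mathsf A$. There are deterministic $H,U\in\mathcal R_{3k}$ and random vectors $g^{(j)}$ of dimension at most $3k$ such that
\begin{equation}\label{dec}
z^{(j)}_l=H_l\hat e^{(j)}_l+U_lg^{(j)},\qquad \|g^{(j)}\|\le\|z^{(j)}\|+\sqrt{2b}\,\|\hat e^{(j)}\|.
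\end{equation}
Here $\|U_l\|\le1$, and $f_l:=H_lH_l^*$ has its spectrum in $[(2b)^{-1},2b]$. For two such systems,
\begin{equation}\label{local}
\rho^2(\Gamma,\Gamma')\le12\sum_l\rho^2(f_l,f_l')+144k.
\end{equation}
\end{lemma}
\begin{proof}
Multiply (\ref{lds}) by $\omega_l^{-t}$, sum over a segment, and use $\omega_l^n=-1$. This gives
\begin{equation}\label{dft}
z^{(j)}_l=H^\circ(\omega_l)\hat e^{(j)}_l+U^\circ(\omega_l)\,\frac{h_{jn}+h_{(j+1)n}}{\sqrt n},
\end{equation}
where $H^\circ=\mathsf D+\mathsf C(\omega-\mathsf A)^{-1}\mathsf B$ and $U^\circ=\omega\mathsf C(\omega-\mathsf A)^{-1}$ have degree at most $k$.

The covariance of $z^{(0)}$ has its spectrum in $[(2b)^{-1},2b]$. As a quadratic form, it agrees with $\bigoplus_lH^\circ(\omega_l)H^\circ(\omega_l)^*$ on a subspace of codimension at most $k$. So the latter matrix has at most $2k$ eigenvalues outside that interval. Replace the corresponding singular values of the matrices $H^\circ(\omega_l)$ by $1$, and call the result $H$. This makes at most $2k$ rank-one changes at single indexes, so $H\in\mathcal R_{3k}$.

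The vector $(z_l^{(j)}-H_l\hat e_l^{(j)})_l$ lies in the span of the $k$ columns of $(U^\circ(\omega_l))_l$ and of at most $2k$ vectors supported at single indexes. Let the columns of $U$ be an orthonormal basis of this span. Then $U\in\mathcal R_{3k}$ and (\ref{dec}) holds.

For (\ref{local}), continue both systems up to time $6n>T$, which cannot decrease $\rho$. The vector $(z^{(j)},\overline{z^{(j)}})_{j<6}$ is a unitary image of the extended path. The linear functionals that annihilate the transients of both systems form a subspace of codimension at most $72k$. On it, the first covariance agrees with the block-diagonal matrix having six copies of each $f_l$ and each $\overline{f_l}$, and likewise for the second. Now apply Remark \ref{rem:rho}.
\end{proof}

The next lemma assumes nothing about the location of the poles or the size of the residues. It uses the low rank of divided differences of rational functions, familiar from Loewner matrices \citep{AA}.

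\begin{lemma}\label{lem:poly}
Let $R\in\mathcal R_r$ with $\|R_l\|\le1$ for all $l$. Let $\varepsilon\in(0,1/2)$ and $q\ge C\log(S/\varepsilon)$. Divide $\{0,\ldots,S-1\}$ into intervals $I$ of equal length $\ell$. Then there are orthogonal projections $P_I$ and matrix polynomials $\widetilde R_I$ of degree at most $q$ such that
$$
\sum_I\corank P_I\le8r,\qquad\|P_IR_l-\widetilde R_I(l)\|\le\varepsilon\quad\mbox{for all }l\in I.
$$
\end{lemma}
\begin{proof}
If $\ell\le q$, interpolate exactly. So let $\ell>q$. After an arbitrarily small change of $R$, we may assume that $R(\omega)=\mathsf D+\mathsf C(\omega-\mathsf A)^{-1}\mathsf B$ with $\mathsf A$ of size $r$, and that $\|R_l\|\le2$. (A pole at infinity is removed by a M\"obius map close to the identity.)

Each interval occupies an arc of length $\alpha=\pi\ell/S$, with midpoint $\omega_I$. For $m\le\ell$, choose nodes $\mu_1,\ldots,\mu_m$ among its points, $\lfloor\ell/m\rfloor$ indexes apart, and let $\chi_I(\omega)=\prod_i(\omega-\mu_i)$. Then
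\begin{equation}\label{nodes}
|\chi_I'(\mu_i)|\ge(i-1)!\,(m-i)!\Big(\frac{\alpha}{\pi m}\Big)^{m-1}\ge\Big(\frac{\alpha}{2e\pi}\Big)^{m-1}.
\end{equation}
Take $m$ to be a large multiple of $\log(S/\varepsilon)$, and $m'$ a large multiple of $m$. By hypothesis, we may take $q$ to exceed a large multiple of $m'$. Consider the scaled divided difference
\begin{align}
F_I(\omega)&=\frac{\alpha^mR(\omega)}{\chi_I(\omega)}-\sum_{i=1}^m\frac{\alpha^mR(\mu_i)}{\chi_I'(\mu_i)(\omega-\mu_i)}\label{dd1}\\
&=(-\alpha)^m\,\mathsf C\prod_{i=1}^m(\mu_i-\mathsf A)^{-1}\,(\omega-\mathsf A)^{-1}\mathsf B.\label{dd2}
\end{align}

Split the intervals into 8 classes according to their position modulo $8$, and fix one class. Its arcs are at distance at least $4\alpha$ from each other. For $I,I'$ in the class, let $X_{II'}$ send a row vector $v$ to the least squares residual of $vF_I$ against polynomials in $\omega$ of degree less than $m'$. The fit is taken over the points of $I'$ other than its nodes. By (\ref{dd2}), the block matrix $X=(X_{II'})$ has rank at most $r$.

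Let $I'\ne I$. On $I'$, the first term of (\ref{dd1}) has norm at most $2\cdot4^{-m}$. The geometric series about $\omega_{I'}$, truncated after $m'$ terms, approximates $1/(\omega-\mu_i)$ within $4^{-m'}/\alpha$. Together with (\ref{nodes}), this yields
$$
\|X_{II'}\|\le\sqrt S\,\big(2\cdot4^{-m}+C^m4^{-m'}\big)\le\frac{\varepsilon}{4S}.
$$
So the block-diagonal part of $X$ is within $\varepsilon/4$ of a matrix of rank at most $r$. Consequently the blocks $X_{II}$ have, in total, at most $r$ singular values above $\varepsilon/4$. Let $P_I$ remove the corresponding left singular vectors. Summing over the classes gives the corank bound.

At the points of $I$ other than the nodes, $P_IF_I$ is now within $\varepsilon/4$ of a polynomial of degree less than $m'$. Also, $R$ equals its interpolating polynomial at the nodes plus $\alpha^{-m}\chi_IF_I$. The factor $\alpha^{-m}\chi_I$ is bounded by $1$ on $I$ and vanishes at the nodes. Hence, on all of $I$, $P_IR$ is within $\varepsilon/4$ of a polynomial in $\omega$ of degree less than $m+m'$.

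It remains to change the variable. This polynomial has norm at most $3$ on $I$. By Lagrange's formula and (\ref{nodes}) with $m+m'$ nodes, its norm is at most $C^{m+m'}$ when $|\omega-\omega_I|\le8\alpha$. That disc contains $\omega_Ie^{i\alpha t/2}$ for all complex $|t|\le2$. So the Taylor polynomial of degree $q$ in $t$ has error at most $C^{m+m'}2^{-q}\le\varepsilon/4$ on $[-1,1]$. Since $\omega_l=\omega_Ie^{i\alpha t_l/2}$ and $t_l$ is affine in $l$, the lemma follows.
\end{proof}

\begin{remark}\label{rem:markov}
Let $\phi$ be a polynomial of degree at most $m$ with values in a normed space. The Markov brothers' inequality states that $\sup\|\phi'\|\le m^2\sup\|\phi\|$ on $[-1,1]$. So $\|\phi\|\ge\frac12\sup\|\phi\|$ on an interval of length $1/(2m^2)$. If a measure $\nu$ gives mass $1/J$ to each of $J\ge16m^2$ equal subintervals of $[-1,1]$, it follows that
$$
\sup\|\phi\|\le16m^2\int\|\phi\|\,d\nu,\qquad\sup\|\phi\|^2\le32m^2\int\|\phi\|^2\,d\nu.
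$$
\end{remark}

\section{A Clustering Algorithm with a Finite-sample Guarantee}

\subsection{The Algorithm}
Algorithm \ref{alg} evaluates the dissimilarity of every pair (Line 2), links the pairs with a small value (Line 3), and returns the connected components. The constant $C_1$ is that of Theorem \ref{thm:null}.

\begin{algorithm}[H]
\caption{Clustering, with an unknown number of clusters}\label{alg}
\KwIn{paths $\mathbf x_1,\ldots,\mathbf x_N$; bounds $k$ and $b$; error probability $\delta$.}
$L\longleftarrow\log(TbN^2/\delta)$\;
Compute $\widehat\rho(\mathbf x_i,\mathbf x_j)$ for all $i<j$, with $\delta/N^2$ in place of $\delta$\;
Join $i$ and $j$ whenever $\widehat\rho(\mathbf x_i,\mathbf x_j)\le C_1kL$\;
\KwOut{the connected components.}
\end{algorithm}

The algorithm estimates no system matrix, and it uses $k$ only in the threshold. If the number of clusters is known, single linkage can replace Line 3, and then $k$ is not needed.

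\subsection{Correctness and Computational Complexity of the Algorithm}\label{sec:cons}
In the next 2 theorems, $\mathbf x$ and $\mathbf x'$ are independent paths with covariances $\Gamma,\Gamma'\in\mathcal L(k,p,T,b)$. Both proofs use the following reductions.
\begin{enumerate}
\item If $k>T$ or there is no band, both statements follow from the trivial bounds on $\widehat\rho$ and from $\rho^2\le Tp$. So we assume $k,q\le T$.
\item We assume that Lemma \ref{lem:dec} applies. The general case follows on replacing $\mathsf A$ by $(1-u)\mathsf A$ and letting $u\to0$, since the law of the path converges in total variation.
\item By Markov's inequality, outside an event of probability $\delta/2$, all the vectors $z^{(j)},\hat e^{(j)},g^{(j)}$ of both paths ($j\le2$) have norm at most $\Lambda^{O(1)}$. On inputs of this size, $Z_I$ is a $\Lambda^{O(1)}$-Lipschitz function of $(\Xi_0,\Xi_1,\Xi_2)$. Indeed, $M$ and the denominator are bounded below by $\eta$, and lowering singular values is a Frobenius projection onto a convex set.
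\item The exponents in Point 3 do not depend on $C_0$. We take $\varepsilon$ to be a sufficiently large fixed negative power of $\Lambda$, and call errors of size $\varepsilon\Lambda^{O(1)}$ \emph{negligible}. Their total effect on the bounds below is at most $1$. We then fix $C_0$ so that Lemma \ref{lem:poly}, after rescaling, gives accuracy $\varepsilon$ for sequences bounded by $\Lambda$.
\end{enumerate}

\begin{theorem}\label{thm:null}
There is an absolute constant $C_1$ such that, if $\Gamma=\Gamma'$, then $\widehat\rho(\mathbf x,\mathbf x')\le C_1kL$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
We may generate both paths from the same system, so that they share $H$ and $U$. Apply Lemma \ref{lem:poly} to $U$ with $\ell=w$. Call a cell \emph{bad} if its projection is not the identity, and \emph{good} otherwise. There are at most $24k$ bad cells. On a good cell, $\psi(t_l)\otimes U_lg$ is a polynomial of degree at most $2q$ up to a negligible error. So the transient contributes negligibly to its feature, in every band.

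The six transient vectors lie in a ball of radius $\Lambda^{O(1)}$ in $\mathbb C^{18k}$, which has an $\varepsilon$-net of cardinality $e^{CkL}$. For each net point, define a surrogate statistic by dropping the transients on good cells and using the net point for them on bad cells. Then $\widehat\rho$ is within $1$ of one of the surrogates.

Fix a surrogate and a good cell $c$. Exchanging $\hat e_l^{(2)}$ with $\hat e_l'^{(2)}$ for all $l\in c$ preserves the joint law of the noise. In every band containing $c$, it exchanges two columns of $\Xi_2$, hence the same two columns of $Y$. So it changes the sign of $D_c$ and leaves the other cells' values unchanged. We may therefore multiply the $D_c$ of the good cells by independent uniform signs $s_c$, common to all bands, without changing the law of the surrogate.

Condition on everything except these signs, and put
$$
V_I=\Big(\eta+\sum_{c\subset I}D_c^2\Big)^{-1/2}\sum_{c\subset I\ \mathrm{good}}s_cD_c.
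$$
These variables are independent over disjoint bands. They are sub-Gaussian with variance proxy $1$, so $\E e^{V_I^2/4}\le\sqrt2$. There are at most $4^m$ dyadic partitions into $m$ bands. Hence
$$
\E\exp\Big(\frac14\max_{\mathcal P}\sum_{I\in\mathcal P}(V_I^2-10)\Big)\le\sum_{m\ge1}\big(4\sqrt2e^{-5/2}\big)^m<1.
$$
By the Cauchy--Schwarz inequality, $Z_I\le2V_I^2+2\#\{\mbox{bad cells in }I\}$. So the surrogate exceeds $48k+8u$ with probability at most $e^{-u}$. Take $u=CkL$ and a union bound over the net.
\end{proof}

\begin{theorem}\label{thm:alt}
With probability at least $1-\delta$,
$$
\widehat\rho(\mathbf x,\mathbf x')\ge\frac{\rho^2(\Gamma,\Gamma')}{CpL^8}-CkL^4.
$$
\end{theorem}
\begin{proof}
Let $\ell_*$ and $Q$ be the least powers of $2$ above $C_2pL^8$ and $2^{11}q^3$ respectively, where $C_2$ is a large absolute constant. If $S<Q\ell_*$, then $\rho^2\le Tp\le CkpL^{11}$ and the claim is trivial. Otherwise we exhibit one deterministic partition with a large score.

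\medskip\noindent\textbf{Step 1: the partition.}
Put $\mathbf H=[H,H']$, $G=\mathbf H^*(f+f')^{-1}$ and $\sigma_0=\diag(I_{k+p},-I_{k+p})$. Then $G\in\mathcal R_{18k}$ and $\|G_l\|\le\sqrt b$. The matrix $\Pi_l=G_l\mathbf H_l$ is an orthogonal projection. Since $G^*G=(f+f')^{-1}$,
\begin{equation}\label{Pi}
\|\Pi_l\sigma_0\Pi_l\|_F=\|G_l(f_l-f_l')G_l^*\|_F=\rho(f_l,f_l').
\end{equation}
At every dyadic length, apply Lemma \ref{lem:poly} to $[H,H',U,U']$ and to $G$. Each dyadic interval receives two projections, $P$ and $P'$ respectively. Let $r$ be the sum of their coranks. At each length, the numbers $r$ sum to at most $Ck$.

Starting from the whole index set, halve an interval as long as it has $r>0$ and length greater than $Q\ell_*$. This produces at most $CkL$ \emph{leaves}. The leaves with $r>0$ all have length $Q\ell_*$, so $\sum_{\rm leaves}r\le Ck$. Cut every leaf into $Q$ equal bands, and call the resulting partition $\mathcal P$.

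\medskip\noindent\textbf{Step 2: the signal on a leaf.}
Fix a leaf. Let $\widetilde H,\widetilde H',\widetilde G$ be the polynomial approximations of $PH,PH',P'G$. Let $P''$ project onto those $v$ in the range of $P'$ for which the polynomial $v^*\widetilde G(I_p-P)$ vanishes identically. Then $\corank P''\le(q+1)r$. The polynomial $\check G=P''\widetilde G$ satisfies $\check GP=\check G$. Therefore, at the points of the leaf and up to negligible errors,
$$
W:=\check G[\widetilde H,\widetilde H']\approx\check GP\mathbf H=\check G\mathbf H\approx P''\Pi.
$$
The polynomial $E=W\sigma_0W^*$ has degree at most $4q$. By (\ref{Pi}) and the argument of Remark \ref{rem:rho}, up to a negligible error,
\begin{equation}\label{Eloss}
\|E(l)\|_F^2\ge\rho^2(f_l,f_l')-2(q+1)r.
\end{equation}

For a band $I$ with $J$ cells, let $\nu_I$ give mass $a_l^2/J$ to each $l\in I$, and put $E_I=\int E\,d\nu_I$. By Remark \ref{rem:markov} and the choice of $Q$, the squared oscillation of $E$ on any band is at most a quarter of the mean of $\|E(l)\|_F^2$ over the leaf. For $l\in I$ we have $\|E_I\|_F^2\ge\frac12\|E(l)\|_F^2-\|E(l)-E_I\|_F^2$. Summing gives
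\begin{equation}\label{avg}
\sum_{I\subset\rm leaf}|I|\,\|E_I\|_F^2\ge\frac14\sum_{l\in\rm leaf}\|E(l)\|_F^2.
\end{equation}

\medskip\noindent\textbf{Step 3: the statistic for polynomial data.}
Fix $I\in\mathcal P$ and let $\theta=\ell_*/|I|\le1$. In this step we replace the data by $\widetilde H(l)\hat e^{(j)}_l$ and $\widetilde H'(l)\hat e'^{(j)}_l$, and mark the resulting quantities with a tilde. The features are now independent circular Gaussian vectors. Their covariances $K_c,K_c'$ do not depend on $j$. Put
$$
\bar K=\frac1J\sum_c(K_c+K_c'),\qquad\Delta=\frac1J\sum_c(K_c-K_c').
$$
The positive semidefinite polynomial $\Phi=\psi\psi^\top\otimes(\widetilde H\widetilde H^*+\widetilde H'\widetilde H'^*)$ has degree at most $4q$. Its $\nu_I$-mean is $\bar K$, and $K_c+K_c'$ is a convex combination of its values. Remark \ref{rem:markov}, applied to each $v^*\Phi v$, gives
\begin{equation}\label{lev}
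K_c+K_c'\preceq\lambda\bar K,\qquad\lambda=256q^2.
\end{equation}

If $v^*\bar Kv=1$, then $\|\widetilde\Xi_j^*v\|^2$ is a sum of independent exponential variables whose means are at most $\lambda/J$ and sum to $1$. By Bernstein's inequality, it is within $1/4$ of $1$ except with probability $2e^{-J/(C\lambda)}$. We have $J\ge C\lambda(d+L)$. A union bound over a $1/4$-net of at most $9^{2d}$ points thus gives, except with probability $\Lambda^{-3}$,
$$
\tfrac12\bar K\preceq\widetilde\Xi_j\widetilde\Xi_j^*\preceq\tfrac32\bar K,\qquad j=0,1,2.
$$
On this event $\|\widetilde\Xi_1^*\widetilde M^{-1}\widetilde\Xi_2\|\le3$, so no singular value is lowered.

Condition on a segment $0$ that satisfies these bounds, and let $s=\|\widetilde M^{-1/2}\Delta\widetilde M^{-1/2}\|_F$. Let $F$ be the block row of Chebyshev coefficients of $\check G$ on $I$, so that $F(\psi\otimes I_p)=\check G$. Each coefficient has norm at most $2\sup\|\check G\|$. By Remark \ref{rem:markov}, this supremum is at most twice the maximum over the points of $I$. So $\|F\|^2\le Cqb$. Moreover,
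$$
F\bar KF^*=\int WW^*\,d\nu_I\preceq2I,\qquad F\Delta F^*=E_I.
$$
Hence $\|F\widetilde M^{1/2}\|\le C$, and
\begin{equation}\label{signal}
\|E_I\|_F\le Cs.
\end{equation}

Now multiply all features by $\widetilde M^{-1/2}$, keeping the notation. Then $\bar K\preceq2I_d$ and $\|\Delta\|_F=s$. The matrices $X_j=\widetilde\Xi_j\sigma\widetilde\Xi_j^*$, $j=1,2$, are independent with mean $\Delta$. Let $\gamma=4\lambda/J$. For Hermitian $A$, (\ref{lev}) gives
$$
\operatorname{Var}\tr(AX_j)=\frac1{J^2}\sum_c\big(\tr(AK_cAK_c)+\tr(AK_c'AK_c')\big)\le\gamma\|A\|_F^2.
$$
It also gives $J^{-2}\sum_c\|K_c-K_c'\|_F^2\le J^{-2}\sum_c\|K_c+K_c'\|_F^2\le\gamma d$.

Without lowering, $\widetilde D_c=(\xi_c^*X_1\xi_c-\xi_c'^*X_1\xi_c')/J$, where $\xi_c,\xi_c'$ are the features of segment $2$. So $\sum_c\widetilde D_c=\tr(X_1X_2)$. The Hermitian matrices have real dimension $d^2$, and we obtain
$$
\E\sum_c\widetilde D_c=s^2,\qquad\operatorname{Var}\sum_c\widetilde D_c\le2\gamma s^2+\gamma^2d^2,
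$$
$$
\E\sum_c\widetilde D_c^2\le\gamma d(s^2+\gamma)+\gamma(s^2+\gamma d^2)\le2\gamma d(s^2+\gamma d).
$$
In the last line, the two terms bound the squared conditional means and the conditional variances given $X_1$.

A vector $V$ of polynomials of degree at most $4$ in Gaussian variables satisfies $(\E\|V\|^u)^{1/u}\le(u-1)^2(\E\|V\|^2)^{1/2}$ for $u\ge2$. This is hypercontractivity \citep[Theorem 5.10]{Jan} combined with Minkowski's inequality. Apply it with $u=CL$ to $\sum_c\widetilde D_c-s^2$ and to $(\widetilde D_c)_c$. Since $L^4\gamma d\le C\theta$ and $\eta\le\theta^2$, we get, except with probability $2\Lambda^{-3}$,
\begin{equation}\label{ideal}
\sum_c\widetilde D_c\ge\frac{s^2}2-C\theta,\qquad\eta+\sum_c\widetilde D_c^2\le C\theta(s^2+\theta).
\end{equation}

\medskip\noindent\textbf{Step 4: return to the observed data.}
Write $z_l=Pz_l+(I_p-P)z_l$. Up to a negligible error, $Pz$ has the features of Step 3, because the weights annihilate its polynomial transient. The features of $(I_p-P)z$ lie in a fixed space of dimension at most $r'=(q+1)r$. The same holds for $z'$. After discarding the negligible errors, each $\Xi_j-\widetilde\Xi_j$ therefore has rank at most $r'$.

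It follows that $M^{-1}-\widetilde M^{-1}$ has rank at most $2r'$, and that $\Xi_1^*M^{-1}\Xi_2-\widetilde Y$ has rank at most $4r'$. As $\|\widetilde Y\|\le3$, at most $4r'$ singular values are lowered. So $Y-\widetilde Y$ has rank at most $8r'$, and $Y^*\sigma Y-\widetilde Y^*\sigma\widetilde Y$ has rank at most $16r'$ and norm at most $18$. Its nuclear norm and its squared Frobenius norm are thus at most $Cr'$, and (\ref{ideal}) becomes
$$
\sum_cD_c\ge\frac{s^2}2-C\theta-Cr',\qquad\eta+\sum_cD_c^2\le C\theta(s^2+\theta)+Cr'.
$$
For every $u>0$ we have $Z_I\ge2u\sum_cD_c-u^2(\eta+\sum_cD_c^2)$. Choose $u=1/(2C\theta)$, and recall that $r>0$ implies $\theta=1$. With (\ref{signal}), this gives
\begin{equation}\label{band}
Z_I-20\ge\frac{|I|\,\|E_I\|_F^2}{C\ell_*}-C(1+qr).
\end{equation}

\medskip\noindent\textbf{Step 5: summation.}
Inequality (\ref{band}) holds for all $I\in\mathcal P$, except with probability $\delta/2+3T\Lambda^{-3}\le\delta$. Sum it over the at most $CkLQ$ bands, and use (\ref{avg}) and (\ref{Eloss}):
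$$
\widehat\rho\ge\frac1{C\ell_*}\Big(\sum_l\rho^2(f_l,f_l')-CqkQ\ell_*\Big)-CkLQ.
$$
Since $Q\le CL^3$, the theorem follows from (\ref{local}).
\end{proof}

\begin{theorem}\label{thm:main}
Let $L=\log(TbN^2/\delta)$. Suppose that $\rho^2(\Gamma_i,\Gamma_j)\ge CkpL^{12}$ whenever $\Gamma_i\ne\Gamma_j$. This holds in particular if $\beta(\Gamma_i,\Gamma_j)\ge CkpL^{13}$ for all such pairs. Then Algorithm \ref{alg} returns the ground truth with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:null} to the pairs within a cluster and Theorem \ref{thm:alt} to the other pairs, each with error probability $\delta/N^2$. For $C$ large enough, exactly the former pairs are joined. The condition on $\beta$ implies the one on $\rho$ by (\ref{rhobeta}).
\end{proof}

The theorem also bounds the required path length, with no burn-in term. For any system, stable or not, define $f^\circ=H^\circ H^{\circ*}$ almost everywhere on the unit circle. For a stable system this is the spectral density of its stationary version.

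\begin{corollary}
Suppose that, for any two systems with distinct path laws, the mean of $\rho^2(f^\circ,f^{\circ\prime})$ over the circle is at least $\varrho>0$. Then the conclusion of Theorem \ref{thm:main} holds whenever $T\ge CkpL^{12}/\varrho$.
\end{corollary}
\begin{proof}
Transform the whole path at the $T$ solutions of $\omega^T=\zeta$, where $|\zeta|=1$. This map is unitary. For almost every $\zeta$, (\ref{dft}) holds with the transient vector $(h_0-\bar\zeta h_T)/\sqrt T$. Remark \ref{rem:rho} gives
$$
\rho^2(\Gamma,\Gamma')\ge\sum_{\omega^T=\zeta}\rho^2(f^\circ(\omega),f^{\circ\prime}(\omega))-4k.
$$
Averaging over $\zeta$ yields $\rho^2(\Gamma,\Gamma')\ge T\varrho-4k$.
\end{proof}

We next count arithmetic operations, charging $O(m^3)$ for a singular value decomposition of order $m$.
\begin{enumerate}
\item The Fourier transforms and all the features cost $O(TpL^2)$ per path.
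\item The matrix $Y$ has rank at most $\min(d,2J)$. With thin QR factorizations, one score $Z_I$ costs $O(Jd^2)$. All bands together cost $O(Tp^2L^2)$ per pair.
\item The best partition of a band is either the band itself or the union of the best partitions of its halves. One pass up the dyadic tree therefore computes $\widehat\rho$.
\end{enumerate}
Algorithm \ref{alg} thus uses $O(N^2Tp^2L^2)$ operations, whatever the number of clusters.

\section{Optimality of the Separation}

We now show that the factor $kp$ is necessary, even for stationary, well-conditioned systems and with unlimited computation. The proof uses the second moment method, as in covariance testing \citep{CM}. It hides $\lfloor k/2\rfloor$ weak resonances, each with an unknown frequency and an unknown direction.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $p\le k$, $T\ge k^6p^2$, $s\ge1$ and $N>2s$. For every clustering algorithm there is an instance with two clusters, of sizes $s$ and $N-s$, such that:
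\begin{itemize}
\item both laws are stationary, with covariances in $\mathcal L(k,p,T,2)$;
\item their Bhattacharyya distance is at least $kp/(Cs)$;
\item the algorithm returns the ground truth with probability at most $1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $m=\lfloor k/2\rfloor$, $\tau=pk^4$ and $r=1-1/\tau$. Split the frequencies $\pi i/(2m^2)$, $1\le i\le m^2$, into $m$ groups of size $m$. Independently for $j=1,\ldots,m$, draw $\alpha_j$ uniformly from group $j$, and $v_j$ uniformly from the unit sphere of $\mathbb R^p$.

The matrix $\Psi_\alpha=(r^{|t-t'|}\cos\alpha(t-t'))_{0\le t,t'<T}$ is the covariance of one coordinate of a stationary two-state system, whose transition matrix is $r$ times a rotation. Put
$$
\Delta=a\sum_{j=1}^m\Psi_{\alpha_j}\otimes v_jv_j^\top,\qquad a=\Big(\frac{\epsilon_0p}{sT\tau}\Big)^{1/2},
$$
with $\epsilon_0\le1/4$ a small absolute constant. Since $\|\Psi_\alpha\|\le2\tau$, we have $\|\Delta\|\le ka\tau\le1/2$. Thus $I$ and $I+\Delta$ are stationary members of $\mathcal L(k,p,T,2)$.

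We have $2\tr(\Psi_\alpha\Psi_{\alpha'})=F(\alpha-\alpha')+F(\alpha+\alpha')$, where
$$
F(u)=\sum_{|t|<T}(T-|t|)r^{2|t|}\cos(ut)\ge0.
$$
Here $F(0)$ has order $T\tau$, and summation by parts gives $F(u)\le CT/|u|$ for $0<|u|\le\pi$. Therefore
\begin{equation}\label{gram}
\tr\Psi_\alpha^2\ge T\tau/C,\qquad0\le\tr(\Psi_\alpha\Psi_{\alpha'})\le CT\tau\mathbf 1_{\{\alpha=\alpha'\}}+CTk^2.
\end{equation}
By (\ref{rhobeta}) and (\ref{gram}), every draw satisfies $\beta(I,I+\Delta)\ge\|\Delta\|_F^2/25\ge\epsilon_0kp/(Cs)$.

Let $\Delta'$ be an independent copy of $\Delta$. The eigenvalues of $\Delta\Delta'$ lie in $[0,1/4]$. By Gaussian integration, the $\chi^2$-divergence of the mixture $\E\,\mathcal N(0,I+\Delta)^{\otimes s}$ from $\mathcal N(0,I)^{\otimes s}$ satisfies
$$
1+\chi^2=\E\det(I-\Delta\Delta')^{-s/2}\le\E e^{s\tr(\Delta\Delta')}.
$$
By (\ref{gram}) and the choice of $\tau$,
$$
s\tr(\Delta\Delta')\le C\epsilon_0+C\epsilon_0\sum_j\mathbf 1_{\{\alpha_j=\alpha_j'\}}\,p\langle v_j,v_j'\rangle^2.
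$$
The summands are independent, and each indicator equals $1$ with probability $1/m$. The moments of $p\langle v_j,v_j'\rangle^2$ are at most those of a $\chi^2_1$ variable. Hence $1+\chi^2\le e^{C\epsilon_0}(1+C\epsilon_0/m)^m$. For small $\epsilon_0$, the total variation distance is at most $1/6$.

There are at least $3$ partitions with sizes $s$ and $N-s$. On pure white noise, the algorithm returns one of them with probability at most $1/3$. Give the small cluster of that partition the covariance $I+\Delta$, and the large cluster the covariance $I$. The success probability, averaged over $\Delta$, is at most $1/3+1/6$. So it is at most $1/2$ for some $\Delta$.
\end{proof}

\section{Conclusion and Future Perspectives}

We have determined, up to logarithmic factors, the separation needed to cluster long paths of Gaussian linear dynamical systems when the cluster sizes are unrestricted. The answer has two parts:
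\begin{enumerate}
\item A Bhattacharyya distance of $kp$ times a polylogarithmic factor suffices in polynomial time. No mixing, stability margin, observability or input is required, and the number of clusters need not be known.
\item A distance of order $kp$ is necessary for every algorithm once $T\ge k^6p^2$ (Theorem \ref{thm:lower} with $s=1$). In this regime, computational efficiency costs at most logarithmic factors.
\end{enumerate}

Several questions remain. We have not optimized the power of the logarithm, and the lower bound does not cover short paths. When every cluster has at least $s$ members, the lower bound decreases like $1/s$, and we do not know how much of this gain an efficient algorithm can achieve. Finally, the exchange argument in Theorem \ref{thm:null} uses the independence of Gaussian Fourier coefficients, so other noise laws would need a different proof.

\end{document}
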